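# Sample size limits of model selection in high dimensional quantile regression with measurement errors

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 62J05, 62C20, 62G08

*Keywords:* Minimax lower bound; Model selection consistency; Multivariate Laplace errors

**Abstract.** We determine, up to a factor $\log^3 s$, how many observations are needed to find the $s$ active covariates among $p$ in linear quantile regression with isotropic multivariate Laplace measurement errors. The nonzero coefficients have absolute values in $[1,2]$. The risk is the worst case over well conditioned nonrandom designs and heterogeneous model errors, and $s\to\infty$ with $s\log p=o(n)$. Every selector fails if $n\ll s^{5/2}/\log^3 s+s^{3/2}\log p$, while a one-pass polynomial time procedure recovers all signs if $n\gg s^{5/2}+s^{3/2}\log p$. The first term is the cost of unknown magnitudes: if these are within a small multiple of $s^{-1/2}$ of one, the exact order is $s^{3/2}\log p$. We give corresponding bounds when $o(s)$ selection errors are tolerated. If the Laplace coordinates are made independent, which changes neither their marginals nor their covariance, the required sample size is exponential in $s$.

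## 1. Introduction

Quantile regression can identify the covariates that affect one quantile of a response without modelling the rest of its conditional distribution. When the covariates are numerous and inaccurately measured, it is natural to ask how much data this takes. We study a case that appears easy, in which every active coefficient is of order one.

Each difficulty is mild on its own. With observed covariates, the error bounds of Belloni and Chernozhukov [2] allow such coefficients to be found from about $s\log p$ observations. In mean regression with sub-Gaussian measurement errors, the signal condition of Chen and Caramanis [6] is met at the same sample size; see also [3,15,18]. Information theoretic limits for selection in the Gaussian linear model are given in [17,19].

For quantile regression, Wang, Stefanski and Zhu [20] constructed corrected losses, and Li, Ma and Wang [14] recently proposed an estimator for normal measurement errors. Kaul and Koul [12] (KK) treated the high dimensional problem with multivariate Laplace errors. They showed that a weighted $\ell_1$-penalized corrected estimator identifies the zero coefficients, and left the nonzero ones open because the loss is not convex. For a well conditioned design, their rate conditions entail $s^9\log p=o(n)$. We know of no earlier lower bound for selection in this model.

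We show that the power of $s$ can be lowered to $5/2$, and no further. In the setting of Section 2, the sample sizes for exact selection are as follows.

| Measurement errors | Nonzero $\lvert\beta_j^0\rvert$ | Necessary order | Sufficient order |
|---|---|---|---|
| Multivariate Laplace | equal to $1$ | $s^{3/2}\log p$ | $s^{3/2}\log p$ |
| Multivariate Laplace | in $[1,2]$ | $s^{5/2}/\log^3s+s^{3/2}\log p$ | $s^{5/2}+s^{3/2}\log p$ |
| Independent Laplace | either | $e^{cs}$ | $e^{Cs}\log p$ |

The main point is the difference between the first two rows. An uncertainty of order $s^{-1/2}\log s$ in coefficients that are already known to be active can hide the remaining active covariates completely. Hardness of estimation alone would not prove this, since a selector need not estimate the magnitudes. We show that their posterior uncertainty acts as a second, Gaussian, measurement error. This error erases the high frequencies of the residual distribution, and we construct models whose supports differ only through those frequencies.

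Section 2 gives the model and the selection procedure. Section 3 develops the tools for the lower bounds, and Section 4 states the main results. The longer proofs are in the Appendix.

## 2. Model and estimator

We observe $(y_i,w_i)$, $1\le i\le n$, where
$$y_i=x_i^T\beta^0+\varepsilon_i,\qquad w_i=x_i+u_i, \tag{2.1}$$
and the $x_i\in\mathbb R^p$ are nonrandom and unknown. For $s\le p$ and $0\le\Delta\le1$, the parameter belongs to
$$\mathcal B(\Delta)=\{\beta\in\mathbb R^p:\ \mathrm{card}(\mathrm{supp}\,\beta)\le s,\quad 1\le|\beta_j|\le1+\Delta\ \text{ for } j\in\mathrm{supp}\,\beta\}.$$
Fix a quantile level $\tau\in(0,1)$ and a constant $\kappa\in(0,1)$.

(A1) *Model errors.* The $\varepsilon_i$ are independent, with distribution functions $F_i$ and $F_i(0)=\tau$. Their densities $f_i$ are bounded by $1/\kappa$, are Lipschitz with constant $1/\kappa$, and are at least $\kappa$ on $[-\kappa,\kappa]$.

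(A2) *Design.* For every $j$, $n^{-1}\sum_i x_{ij}^2\le1/\kappa$. For every $v$ with $\|v\|_2=1$ and $\|v\|_1\le40\sqrt s$,
$$n^{-1}\sum_i|x_i^Tv|\le1/\kappa,\qquad \mathrm{card}\{i:|x_i^Tv|\ge\kappa\}\ge\kappa n.$$

(A3) *Measurement errors.* The $u_i$ are independent of the $\varepsilon_i$ and i.i.d. $L_p(0,\Sigma)$, the law with characteristic function $(1+t^T\Sigma t/2)^{-1}$. The matrix $\Sigma$ is known and has eigenvalues at most one.

An $L_p(0,\Sigma)$ vector is $\sqrt T$ times an independent $N(0,\Sigma)$ vector, where $T$ is standard exponential. Conditions (A1) and (A2) imply the error, column norm and unweighted compatibility conditions of KK. They are more restrictive, which strengthens our lower bounds and narrows our upper bounds.

KK bound the nonzero coefficients above and below when constructing their adaptive weights. They also require $\|\beta^0\|_1\le b_0\sqrt s$. For fixed $b_0$ these two requirements together keep the support size bounded, so we retain only the first.

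Write $S=\mathrm{supp}\,\beta^0$. For an integer $1\le k\le s$, define
$$R_n(k,\Delta)=\inf_{\hat S}\ \sup\ P\{\mathrm{card}(\hat S\,\triangle\,S)\ge k\}.$$
The infimum is over all selectors, possibly randomized. The supremum is over $\beta^0\in\mathcal B(\Delta)$ and over all densities and designs satisfying (A1) and (A2). Exact selection corresponds to $k=1$.

**Notation and convention.** Limits are taken as $n\to\infty$, and $p,s,k,\Delta$ may depend on $n$. Positive constants $c,C$ may change between occurrences and, unless stated otherwise, depend only on $\tau$ and $\kappa$. The standard normal density is $\phi$. For a function $f$, $\hat f(\omega)=\int e^{\mathrm i\omega t}f(t)\,dt$. Also $\chi^2(P,Q)=\int(dP/dQ-1)^2dQ$.

Let $\rho_\tau(t)=t\{\tau-I(t\le0)\}$ and $\ell_h(t)=\int\rho_\tau(t+hz)\phi(z)\,dz$. This convolution smoothed loss [9] is convex and satisfies $\rho_\tau\le\ell_h\le\rho_\tau+h$. The correction of [20] turns it into
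$$\rho^\star(y,w,\beta,h)=\ell_h(y-w^T\beta)-\tfrac12\,\beta^T\Sigma\beta\ \ell_h''(y-w^T\beta). \tag{2.2}$$

Although (2.2) is not convex, its gradient is unbiased for that of a convex function, which is enough for an online method [5]. We use such a method in stages of decreasing radius, as in [1,11], with a second order multiplicative update in the spirit of [4].

*Algorithm.* Choose $k$ and $\iota\in\{0,1\}$. The value $\iota=1$ is for unknown magnitudes. Put $r_l=2^{1-l}\sqrt s$, let $l^*$ be the largest $l$ with $r_l\ge\sqrt k$, and let $D=(I_p,-I_p)$. Arrange the observations in uniformly random order and set $b=0$. For $l=0,\dots,l^*$, do the following.

1. Set $r=r_l$, $h=\kappa^4r/400$, $\nu=(\sqrt s/r)^3$, $H=\log(4ep/r^2)$, and
$$n_l=\lfloor2^{-(l^*-l)/2}\kappa n/8\rfloor,\qquad \alpha_1=r(n_l\nu s)^{-1/2},\qquad\alpha_2=H^{1/2}(n_l\nu)^{-1/2}.$$
Skip the stage if $n_l=0$. Let $A=\mathrm{supp}\,b$ if $\iota=1$, and $A=\emptyset$ otherwise. Put
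$$\mathcal A=\{a\in\mathbb R^p:\mathrm{supp}\,a\subset A,\ \|a\|_2\le r\},\qquad\mathcal Q=\{q\in[0,2]^{2p}:\|q\|_1\le r^2\}.$$
Start from $a_1=0$ and $q_1=\frac{r^2}{2p}(1,\dots,1)^T$.

2. For $t=1,\dots,n_l$, let $\beta_t=b+a_t+Dq_t$. Let $G_t$ be the gradient of (2.2) at $\beta_t$ for the next unused observation, and put $\tilde G_t=D^TG_t$. Let $a_{t+1}$ be the Euclidean projection of $a_t-\alpha_1G_t$ on $\mathcal A$. Let $q_{t+1}$ minimize $K(q,\tilde q)$ over $q\in\mathcal Q$, where
$$\tilde q_j=q_{tj}\exp\big(-\alpha_2\tilde G_{tj}-\tfrac12\alpha_2^2\tilde G_{tj}^2\big),\qquad K(q,\tilde q)=\sum_j\Big(q_j\log\frac{q_j}{\tilde q_j}-q_j+\tilde q_j\Big).$$

3. Replace $b$ by a point of $\mathcal B(\iota)$ nearest to $\bar\beta=n_l^{-1}\sum_t\beta_t$.

The estimator $\hat\beta$ is the final $b$. At most $\kappa n/2$ observations are used, each once. The minimizer in step 2 has the form $q_j=\min(2,\lambda\tilde q_j)$. Both it and the projection in step 3 are found by sorting.

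## 3. Relationship between the conditional quantile and the observed law

This section shows that a conditional quantile can move while the law of $(y,w)$ hardly changes. We first move a quantile using only high frequencies, keeping the density at the quantile bounded below. The device is borrowed from dithered quantization [10]. Let $\psi(t)=(1-|t|)_+$.

**Lemma 3.1.** *There are constants $c,C$ and $\omega_0\in(0,1]$, depending only on $\tau$, with the following property. For each $B\ge1$ there is a measurable family of densities $g_v$, $|v|\le B$, such that*

(a) *$g_v$ is a location mixture of $\psi$, has mean zero, and satisfies $\int t^6g_v(t)\,dt\le CB^6$;*

(b) *$\int_{-\infty}^vg_v=\tau$ and $g_v(v)\ge c$;*

(c) *$\hat g_v(\omega)=\hat g_0(\omega)$ for $|\omega|\le\omega_0/B$.*

**Proof.** Let $\tau_0=\min(\tau,1-\tau)$. Take a smooth even function $J_0$ with compact support in $(-\pi,\pi)$, and put $J=\hat J_0^2/(2\pi\int J_0^2)$. Then $J$ is an even Schwartz density, and $\hat J$ has compact support in $(-2\pi,2\pi)$. As $J_0$ approaches the indicator of $[-\pi,\pi]$ in $L^2$, $J(0)\to1$. We may therefore fix $J_0$ and $t_0>0$ so that $J\ge1-\tau_0/2$ on $[-t_0,t_0]$.

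By Poisson summation there is $\omega_1>0$ such that, for all real $t$,
$$\sum_{j\in\mathbb Z}J(t+j)e^{\mathrm i\omega(t+j)}=\hat J(\omega),\qquad|\omega|\le\omega_1.$$
Let $d=2B/t_0$. It follows that, for each $a$,
$$t\mapsto\sum_{j\in\mathbb Z}J(a/d+j)\,\psi(t-a-jd) \tag{3.1}$$
is a density with Fourier transform $\hat J(d\omega)\hat\psi(\omega)$ on $|\omega|\le\omega_1/d$. This gives (a) and (c), however $a$ is chosen.

For $|a-v|\le1$, the term $j=0$ has weight at least $1-\tau_0/2$. The mass of (3.1) to the left of $v$ is continuous in $(a,v)$. It exceeds $\tau$ at $a=v-1$ and is below $\tau$ at $a=v+1$. Define $g_v$ by the smallest $a$ in this interval at which it equals $\tau$.

The term $j=0$ then puts mass at least $\tau_0/2$ on each side of $v$. The smaller of these two masses is at most $\psi(v-a)^2/2$. Hence $\psi(v-a)\ge\sqrt{\tau_0}$ and $g_v(v)\ge\frac34\sqrt{\tau_0}$. □

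We next move the quantile by an arbitrary amount $z$ without moving the mean. The density
$$\tilde g_z(t)=\tau\,\psi\Big(t+\frac{B+1+2z_+}{\tau}\Big)+(1-\tau)\,\psi\Big(t-\frac{B+1+2z_-}{1-\tau}\Big)$$
vanishes on $[-B,B]$, has mass $\tau$ to the left of that interval, and has mean $-2z$. Define
$$f_{z,v}(t)=\tfrac12g_v(t-z)+\tfrac12\tilde g_z(t-z). \tag{3.2}$$
This density has mean zero, $\tau$-quantile $z+v$, and sixth moment at most $C(B^6+z^6)$. Mixtures of $\psi$ are bounded by one and are 1-Lipschitz. Hence $f_{z,v}(z+v+\cdot)$ and $g_v(v+\cdot)$ satisfy (A1) whenever $\kappa$ is small enough in terms of $\tau$.

The lower bounds use randomly drawn designs. Given $\beta^*\ne0$, put $\sigma=\|\beta^*\|_2$, $\theta=\beta^*/\sigma$ and $\Pi=I_p-\theta\theta^T$. Let
$$x=\xi\theta+\sqrt V\,\Pi\zeta, \tag{3.3}$$
where $\xi\sim N(0,1)$, $\zeta\sim N(0,I_p)$ and $V$ are independent. In the *mixture design*, $V$ has density proportional to $e^{-t}$ on $[1,2]$. In the *Gaussian design*, $V=1$. The purpose of a random $V$ is to keep the $p$ coordinates of $w$ from revealing the scale $T$ of the measurement error.

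**Theorem 3.1.** *Let $M\ge B\ge1$, $\delta^T\beta^*=0$ and $\|\delta\|_2\le M$. Let $v$ be a function of $\Pi x$ with $|v|\le B$. Given $(\xi,\zeta,V)$, draw $\eta$ from $f_{x^T\delta,v}$. Let $P$ be the law of $(y,w)=(x^T\beta^*+\eta,\ x+u)$, where $u\sim L_p(0,I_p)$ is independent of the other variables. There is a law $Q$, depending only on $\beta^*$, $M$ and the choice of design, such that*
$$\chi^2(P,Q)\le\begin{cases}C(M/\sigma)^3&\text{for the mixture design,}\\ C(M/\sigma)^2&\text{for the Gaussian design.}\end{cases}$$

The exponent 3 is familiar from deconvolution of a univariate distribution function or quantile [7,8]. The theorem shows that it persists when all of $w$ is observed, with a constant free of $p$. Its proof is in the Appendix.

The last tool shows that an uncertain shift hides the difference between $g_v$ and $g_0$.

**Lemma 3.2.** *Let $Z$ be an integrable random variable, $\mathcal O$ a random vector, and $v$ a function of $\mathcal O$ with $|v|\le B$. Put*
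$$\vartheta=\sup_{|\omega|\ge\omega_0/B}E\big|E(e^{\mathrm i\omega Z}\mid\mathcal O)\big|^2.$$
*Then*
$$E\int\big|E\{(g_v-g_0)(t-Z)\mid\mathcal O\}\big|\,dt\le C\{(B+E|Z|)\,\vartheta\}^{1/3}.$$

**Proof.** Denote the conditional expectation in the integral by $F(t)$. By Lemma 3.1,
$$|\hat F(\omega)|\le2|\hat\psi(\omega)|\,\big|E(e^{\mathrm i\omega Z}\mid\mathcal O)\big|\,I(|\omega|\ge\omega_0/B).$$
Plancherel's identity gives $E\int F^2\le C\vartheta$. Also $E\int|tF(t)|\,dt\le C(B+E|Z|)$. Splitting the integral at $|t|=a$ yields
$$E\int|F|\le C\sqrt{a\vartheta}+C(B+E|Z|)/a.$$
Minimizing over $a$ proves the claim. □

## 4. Main results and consequences

Define
$$N_0=(s/k)^{3/2}\,k\log(ep/k),\qquad N_1=(s/k)^{3/2}\,s.$$
The lower bounds are stated under the conditions
$$s\to\infty,\qquad k=o(s),\qquad s\log p=o(n),\qquad\kappa\le\kappa_0, \tag{4.1}$$
where $\kappa_0>0$ depends only on $\tau$. The last two ensure that our designs and densities satisfy (A1) and (A2).

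**Theorem 4.1.** *Assume (A3) with $\Sigma=I_p$, and (4.1). There are constants $c,C$ such that $R_n(k,\Delta)\to1$ if either*

(i) *$n\le cN_0$, or*

(ii) *$n\le cN_1/\log^3s$ and $C\sqrt{k/s}\,\log s\le\Delta\le1$.*

**Theorem 4.2.** *Assume (A1)–(A3) and $\beta^0\in\mathcal B(\Delta)$. Run the algorithm with $\iota=1$, or with $\iota=0$ provided $\Delta\le\kappa^5\sqrt{k/s}/800$. For all $n$ and $1\le k\le s\le p$,*
$$P\big(\mathrm{card}\{j:\mathrm{sign}\,\hat\beta_j\ne\mathrm{sign}\,\beta^0_j\}\ge k\big)\le C\sqrt{\frac{N_0+\iota N_1}{n}}.$$

Taking $k=1$ gives the first two rows of the table in Section 1. Theorem 4.2 covers the nonzero as well as the zero components. Its proof uses neither moments of the model errors nor smoothness of their densities.

For $k=1$ the two theorems match in order when $\Delta\le cs^{-1/2}$, and for every $\Delta$ when $\log p\ge s$. For $\Delta\ge Cs^{-1/2}\log s$ they differ by at most a factor $\log^3s$. We have not determined the correct logarithmic factor, nor the behavior between these two ranges of $\Delta$.

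**Approximate selection.** Suppose $p$ is polynomial in $s$, $n\asymp s^a$ with $a>1$, and $k\asymp s^g$ with $0\le g<1$. For fixed $\Delta>0$, the risk in Theorem 4.1 tends to zero if $g>(5-2a)/3$ and to one if $g<(5-2a)/3$. For $\Delta=0$, the critical value is $3-2a$. Thus the unavoidable number of errors decreases only polynomially in $n$. In the Gaussian linear model, the Hamming risk decreases exponentially [17].

**Gaussian designs.** A barrier of polynomial order above $s$ also occurs for the design used in the simulations of KK. Let the $x_{ij}$ be i.i.d. $N(0,1)$, let $f_i$ depend on $x_i$ subject to (A1), and include the design in the probability. The conclusion of Theorem 4.1(ii) then holds for $n\le cs^2/(k\log^2s)$. This is proved together with the theorem. We do not claim that this exponent is optimal.

**Independent coordinates.** The coordinates of an $L_p(0,I_p)$ vector are uncorrelated Laplace variables that share a random scale. The next result shows that this dependence is essential for any guarantee polynomial in $s$.

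**Theorem 4.3.** *Replace (A3) by the assumption that all $u_{ij}$ are i.i.d. with a fixed known Lebesgue density, independently of the model errors.*

(a) *Under (4.1), there is $c>0$, depending on $\tau$ and this density, such that $R_n(1,0)\to1$ whenever $n\le e^{cs}$.*

(b) *If the density is standard normal, or centered Laplace with unit variance, then $R_n(1,1)\le\{e^{Cs}\log(ep)/n\}^{1/2}$.*

In particular, for these two densities and $p$ polynomial in $n$, the largest sparsity that permits uniformly consistent selection is of order $\log n$.

## Appendix

We begin with two facts needed for the lower bounds.

**Lemma A.1.** *Suppose $s\log p=o(n)$ and $p\ge2$. Let the rows $x_i$ be i.i.d., either from one of the designs (3.3) or uniform on $[-1,1]^p$. If $\kappa$ is below an absolute constant, then (A2) holds with probability tending to one.*

**Proof.** We use the small ball method [16]. For unit $v$, the variable $x^Tv$ is centered, is sub-Gaussian with an absolute constant, and has variance at least $1/3$. Bernstein's inequality and a union bound control the column norms. The Paley–Zygmund inequality gives $P(|x^Tv|\ge c_1)\ge c_1$ for an absolute $c_1>0$.

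Let $F$ be 1-Lipschitz with $F(0)=0$, and let $e_i$ be independent random signs. Symmetrization and contraction [13, Theorem 4.12] give
$$E\sup_{\|v\|_1\le40\sqrt s}\Big|\frac1n\sum_iF(x_i^Tv)-EF(x^Tv)\Big|\le160\sqrt s\ E\Big\|\frac1n\sum_ie_ix_i\Big\|_\infty\le C\sqrt{\frac{s\log p}n}.$$
Apply this to $F(t)=|t|$ and to $F(t)=\min\{(|t|-c_1/2)_+,c_1/2\}$. □

Next, suppose a parameter is drawn from a prior. Given the parameter, let at most $n$ observations be independent, each with $\chi^2$-divergence at most $\bar\chi$ from a fixed law $Q$. Let $\mathcal E$ be an event involving the parameter, the observations and auxiliary randomization. The Cauchy–Schwarz inequality gives
$$P(\mathcal E)^2\le e^{n\bar\chi}P_Q(\mathcal E), \tag{A.1}$$
where under $P_Q$ the observations are i.i.d. from $Q$ and independent of the parameter.

**Proof of Theorem 4.1.** We construct random instances that belong to the model class with probability $1-o(1)$. It then suffices to show that the average success probability tends to zero uniformly over selectors.

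Let $m=\lfloor s/4\rfloor$. Let $\beta^*$ equal $1+\Delta/2$ in the first $2m$ coordinates and zero elsewhere, so that $\sigma^2\asymp s$. Draw the $x_i$ independently from the mixture design. Let $\gamma$ be the indicator vector of a uniformly chosen set of $2k$ of the other $p'=p-2m\ge p/2$ coordinates.

In both parts, $S=\{1,\dots,2m\}\cup\mathrm{supp}\,\gamma$, which eventually has at most $s$ elements. A selector independent of $\gamma$ makes fewer than $k$ errors with probability at most
$$\alpha_0:=\binom{p'}{2k}^{-1}\sum_{j<k}\binom{p'}j\le\Big(\frac{8ek}p\Big)^k\le\exp\Big\{-\frac k2\log\frac{ep}k\Big\}. \tag{A.2}$$
The last inequality holds for large $n$ because $p/k\to\infty$.

*Part (i).* Take $B=1$ and $y_i=x_i^T\beta^*+\eta_i$, with $\eta_i$ drawn from $f_{x_i^T\gamma,0}$. Given $\gamma$ and the design, this is (2.1) with $\beta^0=\beta^*+\gamma\in\mathcal B(\Delta)$, and (A1) holds. Lemma A.1 gives (A2) with probability $1-o(1)$.

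Apply Theorem 3.1 with $\delta=\gamma$ and $M=\sqrt{2k}$. By (A.1), the squared success probability is at most $\alpha_0\exp\{Cn(k/s)^{3/2}\}$. By (A.2), this tends to zero if $n\le cN_0$ and $c$ is small.

*Part (ii).* Put
$$B=5\sqrt{k\log s},\qquad M=\frac{5B\sqrt{\log s}}{\omega_0},\qquad\delta=\frac M{\sqrt{2m}}(e_1,-e_1,\dots,e_m,-e_m,0,\dots,0)^T,$$
where the $e_j$ are independent random signs. Then $\delta^T\beta^*=0$ and $\|\delta\|_2=M$. The condition on $\Delta$ gives $M/\sqrt{2m}\le\Delta/2$. Hence
$$\beta^0=\beta^*+\delta+\gamma\in\mathcal B(\Delta),\qquad M\le\sqrt s.$$

Let $v_i$ be the point of $[-B,B]$ nearest to $x_i^T\gamma$. Let $y_i=x_i^T\beta^*+\eta_i$, with $\eta_i$ drawn from $f_{x_i^T\delta,v_i}$. Given its scale $V$, $x_i^T\gamma$ is normal with variance at most $4k$. Since $n\le s^{5/2}$,
$$P(v_i\ne x_i^T\gamma\text{ for some }i)\le2ns^{-25/8}\to0.$$
Outside this event the data follow (2.1) and (A1) with parameter $\beta^0$. Lemma A.1 again gives (A2).

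Fix $\gamma$, and let $P_\gamma$ be the law of the data, averaged over $\delta$ and the design. Let $P_0$ be the corresponding law with every $v_i$ replaced by zero. The law $P_0$ does not involve $\gamma$. By (A.2), it suffices to prove that $\|P_\gamma-P_0\|_{TV}\to0$ uniformly in $\gamma$.

We replace the observations one at a time. Let $P^{(i)}$ use $v_1,\dots,v_i$ for the first $i$ observations and zero for the rest. Let $\mathcal O$ consist of $x_i$ and all $(y_j,w_j)$ with $j\ne i$. The pair $(\delta,\mathcal O)$ has the same law under $P^{(i)}$ and $P^{(i-1)}$. The data are obtained from $(\mathcal O,\eta_i)$ by the same randomized map under both laws. Thus (3.2) and Lemma 3.2, with $Z=x_i^T\delta$, give
$$\|P^{(i)}-P^{(i-1)}\|_{TV}\le\frac14E\int\big|E\{(g_{v_i}-g_0)(t-Z)\mid\mathcal O\}\big|\,dt\le C(\sqrt s\,\vartheta)^{1/3}. \tag{A.3}$$

To bound $\vartheta$ we use a second posterior draw, a standard device in the statistical physics of inference [21]. Given the other $n-1$ observations, draw $\delta'$ from the posterior of $\delta$, independently of $\delta$. The pair $(\delta,\delta')$ is independent of $x_i$. Given its scale, $x_i$ is centered normal with covariance at least $I_p$. Therefore
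$$E\big|E(e^{\mathrm i\omega Z}\mid\mathcal O)\big|^2=Ee^{\mathrm i\omega x_i^T(\delta-\delta')}\le Ee^{-\omega^2\|\delta-\delta'\|_2^2/2},$$
and so
$$\vartheta\le s^{-25/2}+P(\|\delta-\delta'\|_2\le M). \tag{A.4}$$

The event in (A.4) says that the two sign vectors differ in at most $m/4$ places. If $\delta'$ were independent of $\delta$, Hoeffding's inequality would bound its probability by $e^{-m/8}$. Theorem 3.1 applies to each of the other observations, with the same $Q$ whether it uses $v_j$ or zero. For small $c$,
$$n\bar\chi\le Cn(k/s)^{3/2}\log^3s\le m/16.$$
Regard $\delta'$ as a randomized function of those observations. Then (A.1) bounds the probability in (A.4) by $e^{-m/32}$.

Hence $\vartheta\le s^{-12}$ for large $n$. Summing (A.3) over $i$ gives
$$\|P_\gamma-P_0\|_{TV}\le Cs^{5/2}s^{-23/6}\to0,$$
which proves (ii).

For the Gaussian design, use the second bound of Theorem 3.1. It gives $n\bar\chi\le m/16$ when $n\le cs^2/(k\log^2s)$. On rows with $|x_i^T\gamma|>B$, take any model error density satisfying (A1); this changes the joint law by $o(1)$. The rest of the argument is unchanged. □

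The proof of Theorem 3.1 rests on a univariate estimate.

**Lemma A.2.** *Let $\lambda>0$, and let $\mu$ be a centered probability law with $\int(1+|a|/\lambda)^6\mu(da)\le\Lambda$. Let $\mu_*$ have density $\frac5{2\lambda}(1+|a|/\lambda)^{-6}$. Then*
$$\chi^2(\mu*\phi,\mu_**\phi)\le C\Lambda^2\min(\lambda^4,\lambda).$$

**Proof.** Write $f=\mu*\phi$ and $f_*=\mu_**\phi$. For $|b|\le\min(\lambda,1)$,
$$1+|a+b|/\lambda\le2(1+|a|/\lambda),\qquad\phi(t-b)+\phi(t+b)\ge2e^{-1/2}\phi(t).$$
Restricting the convolution that defines $f_*$ to this neighborhood of $a$ gives
$$\phi(t-a)\le C\max(\lambda,1)(1+|a|/\lambda)^6f_*(t).$$
Thus $f\le C\Lambda\max(\lambda,1)f_*$, which proves the claim for $\lambda\ge1$.

For $\lambda\le1$, the same bound shows that the divergence is at most $C\Lambda\int(\sqrt f-\sqrt{f_*})^2$. Both $\mu$ and $\mu_*$ have fourth moments at most $C\Lambda\lambda^4$. By the triangle inequality, it therefore suffices to prove, for every centered $\mu$,
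$$\int(\sqrt{\mu*\phi}-\sqrt\phi)^2\le C\int a^4\mu(da). \tag{A.5}$$

Put $m_j=\int_{|a|\le1}a^j\mu(da)$ and $f_1(t)=\int_{|a|\le1}\phi(t-a)\mu(da)$. Using $\int\phi(t-a)\phi(t-a')\phi(t)^{-1}dt=e^{aa'}$, the left side of (A.5) is at most
$$2(1-m_0)+2\int\frac{(f_1-\phi)^2}\phi=2(1-m_0)+2(1-m_0)^2+2\sum_{j\ge1}\frac{m_j^2}{j!}.$$
Each of $1-m_0$ and $m_j^2$, $j\ge1$, is at most $\int a^4\mu(da)$. For $j=1$ this uses $m_1=-\int_{|a|>1}a\,\mu(da)$. This proves (A.5). □

**Proof of Theorem 3.1.** Define $Q$ in the same way as $P$, but with $\eta$ independent of everything else and having density $\frac5{2M}(1+|t|/M)^{-6}$. Write $u=\sqrt T\zeta'$ with $\zeta'\sim N(0,I_p)$. Put $\xi'=\theta^T\zeta'$, $\epsilon=M/\sigma$, $a=\eta/\sigma$, and
$$L=V+T-1,\qquad Y=y/\sigma=\xi+a,\qquad W=\theta^Tw-Y=\sqrt T\xi'-a.$$
The pair $(y,w)$ is a function of $(L,\Pi w,Y,W)$, and $(L,\Pi w)$ has the same law under both models. It suffices to bound the expected divergence between the conditional laws of $(Y,W)$ given $(L,\Pi w)$.

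*Step 1: conditioning also on $T=t$.* Fix $L=l$, so that $t\le l$. Given $(L,\Pi w,T)$, the variables $\xi,\xi',a$ are independent and $a$ is centered. Moreover, $x^T\delta$ is conditionally normal, with mean $Vw^T\delta/(V+t)$ and variance at most $2M^2$. Hence, under $P$,
$$E\{(1+|a|/\epsilon)^6\mid L,\Pi w,T\}\le\Lambda:=C(1+|w^T\delta|/M)^6.$$
Given $L=l$, $w^T\delta\sim N(0,(1+l)\|\delta\|_2^2)$. Thus $E(\Lambda^2\mid L=l)\le C(1+l)^6$.

Let $\mathsf p_t$ and $\mathsf q_t$ be the two conditional densities of $(Y,W)$, and let $\chi_t^2$ be their divergence. Make the invertible change of variables
$$Y+W=\xi+\sqrt t\,\xi',\qquad\frac{tY-W}{1+t}=a+\frac{t\xi-\sqrt t\,\xi'}{1+t}.$$
The two normal variables on the right are independent, and the second has variance $t/(1+t)$. Lemma A.2, with $\lambda^2=\epsilon^2(1+t)/t$, gives
$$\chi_t\le C\Lambda(1+l)\Omega(t),\qquad\Omega(t)=\min\{\epsilon^2/t,(\epsilon^2/t)^{1/4}\}. \tag{A.6}$$

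For the Gaussian design $L=T$, and therefore
$$\chi^2(P,Q)\le C\int_0^\infty(1+t)^8e^{-t}\Omega(t)^2dt\le C\epsilon^2.$$

*Step 2: averaging over $T$ in the mixture design.* The joint density of $(V,T)$ is proportional to $e^{-(V+T)}$ on its support. The conditional law of $\Pi w$ depends on $(V,T)$ only through $L$. Hence, given $L=l$ and $\Pi w$, $T$ is uniform on $\mathcal I=[(l-1)_+,l]$. Also, $L$ has density proportional to $e^{-l}|\mathcal I|$.

The densities to be compared are thus $\mathsf p=|\mathcal I|^{-1}\int_{\mathcal I}\mathsf p_t\,dt$ and $\mathsf q=|\mathcal I|^{-1}\int_{\mathcal I}\mathsf q_t\,dt$. For $t\le t'\le l$, the $N(0,t)$ density is at most $\sqrt{l/t}$ times the $N(0,t')$ density. Under $Q$ the law of $a$ does not depend on $t$, so $\mathsf q_t\le\sqrt{l/t}\,\mathsf q_{t'}$. Integrating over $t'\in[t,l]$ gives
$$\mathsf q\ge|\mathcal I|^{-1}(l-t)\sqrt{t/l}\ \mathsf q_t,\qquad t\in\mathcal I.$$

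Minkowski's inequality and (A.6) now yield
$$\Big\{\int\frac{(\mathsf p-\mathsf q)^2}{\mathsf q}\Big\}^{1/2}\le C\Lambda(1+l)\,l^{1/4}|\mathcal I|^{-1/2}\int_0^l\Omega(t)t^{-1/4}(l-t)^{-1/2}dt.$$
The function $\Omega(t)t^{-1/4}$ is decreasing and has integral $6\epsilon^{3/2}$ over $(0,\infty)$, while $(l-t)^{-1/2}$ is increasing. By Chebyshev's integral inequality, the last integral is at most $12\epsilon^{3/2}l^{-1/2}$. Squaring and averaging over $(L,\Pi w)$ gives
$$\chi^2(P,Q)\le C\epsilon^3\int_0^\infty(1+l)^8l^{-1/2}e^{-l}dl\le C\epsilon^3.\qquad\square$$

We turn to the upper bound.

**Lemma A.3.** *Fix $y,x,\beta$ and let $w=x+u$, with $u$ as in (A3). The gradient $G$ of (2.2) with respect to $\beta$ satisfies*
$$EG=-x\,\ell_h'(y-x^T\beta),\qquad EG_j^2\le C(1+x_j^2)(1+\|\beta\|_2/h)^3.$$

**Proof.** The variable $U=u^T\beta$ is Laplace with variance $\sigma_\beta^2=\beta^T\Sigma\beta\le\|\beta\|_2^2$. As in [20], two integrations by parts give $E\rho^\star=\ell_h(y-x^T\beta)$. The gradient is bounded by a multiple of $1+\|w\|_2$, locally uniformly in $\beta$. Differentiating under the expectation proves the first claim.

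With derivatives of $\ell_h$ evaluated at $y-w^T\beta$,
$$G_j=-w_j\ell_h'-(\Sigma\beta)_j\ell_h''+\tfrac12\sigma_\beta^2w_j\ell_h'''.$$
The bounds $|\ell_h'|\le1$, $|\ell_h''|\le1/h$ and $|(\Sigma\beta)_j|\le\sigma_\beta$ control the first two terms. The third vanishes if $\sigma_\beta=0$.

Otherwise, normality given $T$ shows that $E(u_j^2\mid U,T)\le U^2/\sigma_\beta^2+T$. The product of $E(w_j^2\mid U,T)$ and the conditional density of $U$ given $T$ is therefore at most $C(x_j^2+T)/(\sigma_\beta\sqrt T)$. Since $\int(\ell_h''')^2\le Ch^{-3}$ and $ET^{-1/2}<\infty$, the third term has second moment at most $C(1+x_j^2)(\sigma_\beta/h)^3$. □

**Proof of Theorem 4.2.** We may assume $n\ge CN_0\ge Cs$, since otherwise the bound is trivial. Then $n_l\ge2^{-(l^*-l)/2}\kappa n/16$ at every stage.

Let $\beta^\circ=\beta^0$ if $\iota=1$, and $\beta^\circ=\mathrm{sign}\,\beta^0$ if $\iota=0$. Then $\beta^\circ\in\mathcal B(\iota)$, and at every stage
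$$\|\beta^\circ-\beta^0\|_2\le\kappa^5r/800. \tag{A.7}$$
Initially $\|b-\beta^\circ\|_2\le r_0$. Condition on the past at the start of a stage, and suppose that $\|b-\beta^\circ\|_2\le r$. We shall prove
$$P(\|\bar\beta-\beta^0\|_2>r/5)\le C\sqrt{N_{(l)}/n_l},\qquad N_{(l)}=\nu(\iota s+r^2H). \tag{A.8}$$

*Step 1: geometry.* Outside $A$, every nonzero coordinate of $\beta^\circ-b$ has absolute value in $[1,2]$. These coordinates therefore have $\ell_1$-norm at most $r^2$. Hence $\beta^\circ=b+a^*+Dq^*$ for some $a^*\in\mathcal A$ and $q^*\in\mathcal Q$. Since $r\le2\sqrt s$ and $\|Dq_t\|_2^2\le2r^2$,
$$\|\beta_t\|_2\le7\sqrt s,\qquad\|\beta_t-\beta^0\|_1\le7r\sqrt s. \tag{A.9}$$

Let $E_t$ denote expectation given the indices and observations used before step $t$. Let $\mathcal U_t$ be the set of unused indices, which has at least $n/2$ elements. The next index is uniform on $\mathcal U_t$. By Lemma A.3 and (A2),
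$$E_tG_{tj}^2\le C\nu\quad\text{for all }j. \tag{A.10}$$

*Step 2: regret.* Put $Z_t=G_t^T(\beta_t-\beta^\circ)$. Euclidean projection is nonexpansive, so
$$2\alpha_1G_t^T(a_t-a^*)\le\|a_t-a^*\|_2^2-\|a_{t+1}-a^*\|_2^2+\alpha_1^2\|G_{t,A}\|_2^2.$$
Optimality of $q_{t+1}$ on the convex set $\mathcal Q$ implies $K(q^*,q_{t+1})\le K(q^*,\tilde q)$. Also $e^{z-z^2/2}\le1+z+z^2/2$ for all real $z$. Together these give
$$\alpha_2\tilde G_t^T(q_t-q^*)\le K(q^*,q_t)-K(q^*,q_{t+1})+\tfrac12\alpha_2^2\Gamma_t,\qquad\Gamma_t=\sum_j(q_{tj}+q_j^*)\tilde G_{tj}^2.$$

Since $K(q^*,q_1)\le r^2H$, summation yields
$$\sum_tZ_t\le\Xi:=\frac{\iota r^2}{2\alpha_1}+\frac{\alpha_1}2\sum_t\|G_{t,A}\|_2^2+\frac{r^2H}{\alpha_2}+\frac{\alpha_2}2\sum_t\Gamma_t.$$
By (A.10), $E\Xi\le Cr\sqrt{n_lN_{(l)}}$. The Cauchy–Schwarz inequality gives $Z_t^2\le8r^2\|G_{t,A}\|_2^2+4r^2\Gamma_t$, so $E_tZ_t^2\le Cr^2N_{(l)}$. The martingale differences $Z_t-E_tZ_t$ are orthogonal, and hence
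$$E\Big(\frac1{n_l}\sum_tE_tZ_t\Big)_+\le Cr\sqrt{N_{(l)}/n_l}. \tag{A.11}$$

*Step 3: growth of the expected loss.* The function
$$\Psi_i(z)=E\{\rho_\tau(\varepsilon_i-z)-\rho_\tau(\varepsilon_i)\}=\int_0^z\{F_i(t)-\tau\}\,dt$$
is convex. By (A1), it is at least $\frac\kappa2|z|\min(|z|,\kappa)$. Lemma A.3, convexity of $\ell_h$ and the bounds $\rho_\tau\le\ell_h\le\rho_\tau+h$ give
$$E_tZ_t\ge\frac1{\mathrm{card}\,\mathcal U_t}\sum_{i\in\mathcal U_t}\Big\{\Psi_i\big(x_i^T(\beta_t-\beta^0)\big)-|x_i^T(\beta^\circ-\beta^0)|\Big\}-h.$$
The vector $\beta^\circ-\beta^0$ is $s$-sparse. By (A2) and (A.7), the absolute values in this display have average at most $h$.

Let $\mathcal U$ be the set of indices that the algorithm never uses. Nonnegativity of the $\Psi_i$ and Jensen's inequality imply
$$\frac1{n_l}\sum_tE_tZ_t\ge\frac1n\sum_{i\in\mathcal U}\Psi_i\big(x_i^T(\bar\beta-\beta^0)\big)-2h.$$

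Suppose $\|\bar\beta-\beta^0\|_2>r/5$. By (A.9), condition (A2) applies to the direction of $\bar\beta-\beta^0$. At least $\kappa n/2$ indices in $\mathcal U$ then satisfy $|x_i^T(\bar\beta-\beta^0)|\ge\kappa r/5$. As $r\ge1$, the right side above is at least $\kappa^4r/100-2h=\kappa^4r/200$. Markov's inequality and (A.11) prove (A.8).

*Step 4: combining the stages.* If $\|\bar\beta-\beta^0\|_2\le r/5$, then by (A.7) the new $b$ satisfies
$$\|b-\beta^\circ\|_2\le2\|\bar\beta-\beta^\circ\|_2\le r/2,$$
as the next stage requires. Moreover,
$$N_{(l)}\le2^{-(l^*-l)}N_{(l^*)}\le C2^{-(l^*-l)}(N_0+\iota N_1).$$
The bounds (A.8) therefore sum to at most $C\sqrt{(N_0+\iota N_1)/n}$.

If every stage succeeds, then $\|\hat\beta-\beta^\circ\|_2\le r_{l^*}/2<\sqrt k$. Each sign error contributes at least one to the squared distance, so there are fewer than $k$ such errors. □

**Proof of Theorem 4.3.** (a) Take $m,\beta^*,\gamma$ as in the proof of Theorem 4.1, with $k=1$ and $\Delta=0$. Draw each row $x$ uniformly from $[-1,1]^p$. With $B=2$ and $v=x^T\gamma$, put $y=x^T\beta^*+\eta$, where $\eta$ is drawn from $g_v$. Then $\beta^0=\beta^*+\gamma$ and (A1) holds. Lemma A.1 gives (A2) with probability $1-o(1)$.

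Apply Lemma 3.2 to a single observation, with $Z=x^T\beta^*$ and $\mathcal O=(w,x^T\gamma)$. By independence of the coordinates,
$$E\big|E(e^{\mathrm i\omega Z}\mid\mathcal O)\big|^2=\Upsilon(\omega)^{2m},\qquad\Upsilon(\omega)=E\big|E(e^{\mathrm i\omega x_{11}}\mid w_{11})\big|^2.$$
Here $\Upsilon$ is the characteristic function of the difference of two conditionally independent draws of $x_{11}$ given $w_{11}$. This difference has a Lebesgue density. Hence $\Upsilon$ is continuous, is less than one away from zero, and vanishes at infinity. It follows that $\sup_{|\omega|\ge\omega_0/2}\Upsilon(\omega)<1$.

For some $c>0$ and all large $s$, the law of one observation is thus within $e^{-2cs}$ in total variation of the law obtained with $v=0$. The latter does not depend on $\gamma$. The success probability is at most $\alpha_0+ne^{-2cs}$, which tends to zero.

(b) Rescale the density $J$ from the proof of Lemma 3.1 so that $\int|t|J(t)\,dt\le1$, and use it in place of $\phi$ to define $\ell_h$. This loss is again convex and lies between $\rho_\tau$ and $\rho_\tau+h$. Let $\varphi$ be the characteristic function of the vector $u$. With $z=y-w^T\beta$, replace (2.2) by
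$$\rho^\star=\ell_h(z)+\frac1{2\pi}\int\cos(\omega z)\,\hat J(h\omega)\,\frac{1-1/\varphi(\omega\beta)}{\omega^2}\,d\omega.$$

Fourier inversion of $\ell_h''$ and symmetry of $u$ give, for real $a$,
$$E\ell_h(a-u^T\beta)-\ell_h(a)=\frac1{2\pi}\int\cos(\omega a)\,\hat J(h\omega)\,\frac{1-\varphi(\omega\beta)}{\omega^2}\,d\omega.$$
Hence $E\rho^\star=\ell_h(y-x^T\beta)$ for fixed $y$ and $x$.

For both error laws,
$$1\le\frac1{\varphi(\omega\beta)}\le e^{\omega^2\|\beta\|_2^2/2},\qquad\Big|\frac\partial{\partial\beta_j}\frac1{\varphi(\omega\beta)}\Big|\le\omega^2|\beta_j|e^{\omega^2\|\beta\|_2^2/2}.$$
Since $\hat J$ has compact support and $h\ge\kappa^4/400$, the integrals run over $|\omega|\le C$. The gradient is therefore unbiased, and $|G_j|\le(1+|w_j|)e^{Cs}$ whenever $\|\beta\|_2\le7\sqrt s$.

Run the algorithm with $\iota=1$ and $k=1$, multiplying $\nu$ by $e^{Cs}$ for a large enough $C$. Then (A.10) holds, and the proof of Theorem 4.2 applies without further change. Absorbing the powers of $s$ into the exponential proves (b). □
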